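\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{asum}{A}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}

\title{\LARGE \bf Data-Driven Feedback Linearization with Asymptotically Optimal Steady-State Error for Periodic Orbits in the Zero-Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampled-data control of an unknown square nonlinear plant in normal form whose zero-dynamics has an asymptotically stable periodic orbit. Our controller uses only the relative degrees, the sampling time $T$ and noise-free output samples. The input gain may be any invertible state-dependent matrix. Suppose that the plant is $C^2$ and starts in a compact set from which exact feedback linearization converges to the orbit. Then, as $T\to0$, an output of relative degree $\rho$ has the continuous-time steady-state error $(c\kappa^*+o(1))T^{\rho+1}$. Here $c$ is an explicit constant given by a Bernoulli polynomial, and $\kappa^*$ measures how fast the output-zeroing input varies along the orbit. This value is optimal for each individual plant. Among zero-order-hold inputs that keep the signals uniformly bounded, the internal state in a compact part of the basin of the orbit, and all outputs at these orders, none has a smaller leading constant, even if it is computed from the exact model. For an exponentially stable orbit and small $T$, the controllable states converge to zero if and only if the output-zeroing input is constant on the orbit.
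\end{abstract}

\section{INTRODUCTION}
Feedback linearization cancels the nonlinear terms of a plant, and so it presupposes a model. Data-driven control replaces the model by measurements. For linear plants, controllers can be written directly in terms of persistently exciting data \cite{formulas}. For nonlinear plants, one can estimate the unknown terms on a fast time scale, as in model-free control \cite{fliess} and in designs with extended high-gain observers \cite{khalil}. Fraile, Marchi and Tabuada \cite{fraile} proved that a sampled-data scheme of this kind stabilizes feedback linearizable plants whose input gain has a known sign. For relative degree one, a continuous-time dither gives practical tracking without knowledge of the sign \cite{dither}.

A periodic orbit in the zero-dynamics creates a further difficulty. The input that keeps the output at zero then varies forever, and a zero-order hold cannot reproduce it. Shenoy, Saradagi, Pasumarthy and Chellaboina \cite{source} studied this problem for single-input plants with a constant gain, persistently exciting initial data, and an a priori bound on the internal state. Their main theorem states that the controllable states are bounded for small sampling times $T$, and its proof gives an ultimate bound of order $\sqrt T$. Convergence to zero is obtained when the drift of the controllable subsystem does not involve the internal state.

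The sharpest accuracy results that we know under a hold come from sliding-mode control. There, errors of order $T^{\rho+1}$ for relative degree $\rho$ are associated with sliding modes of order $\rho+1$ \cite{levant}. For one integrator with a Lipschitz disturbance, Seeber and Andritsch \cite{seeber} attain the best worst-case error. Zapf, Andritsch, Fridman and Horn \cite{zapf} treat two integrators with a known gain, both states measured, and a disturbance with Lipschitz constant $\lambda$. They obtain the sampled error $\frac78\lambda T^3$ and the worst-case lower bound $\frac7{24}\lambda T^3$ for deterministic causal controllers. Such lower bounds use a disturbance built against the controller. They do not determine the least error for a given plant, or whether it can be reached without a model. We answer both questions to leading order in $T$. The contributions are as follows:
\begin{enumerate}
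\item We design an output feedback for square, locally Lipschitz plants with known relative degrees and an unknown invertible state-dependent gain matrix. It needs no prior data, and no sign or bound for the gain. For small $T$, compact sets of initial states and bounded internal dynamics, it keeps the state and the input bounded uniformly in $T$.
\item For $C^2$ plants whose ideal closed loop converges to an asymptotically stable periodic orbit, we determine the leading term of the steady-state error of every controllable state. For a single output with $\rho=2$ it is $\frac{\sqrt3}{216}\kappa^*T^3\approx0.008\,\kappa^*T^3$, where $\kappa^*$ plays the role of $\lambda$. No held input has smaller constants if it keeps the signals uniformly bounded, the internal state in a compact part of the basin, and the outputs at these orders.
\item For an exponentially stable orbit and small $T$, we replace the decoupling condition of \cite{source} by a necessary and sufficient condition for convergence to zero.
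\end{enumerate}

Several ingredients are borrowed. Updating the input incrementally from a short window of output samples follows \cite{fliess,fraile}. Alternating short probing and control phases appears in \cite{miller,ornik}. Schoenberg and Ziegler \cite{sz} showed that suitably shifted periodic Bernoulli functions are the cardinal monosplines of least uniform norm. In our terms, this is the output lower bound for a chain of integrators driven by a ramp. We carry that bound over to nonlinear plants, and we attain it by a causal controller that has no model.

\section{Notations}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\col\{\cdot\}$ stacks vectors, and $\mathbf e_q$ is the $q$th unit vector of $\mathbb R^m$. The fractional part of $s$ is $\{s\}$, and $g(k^-)$ is a left limit. Estimates carry a hat. An input is \emph{held} if $u(t)=u_k$ on each interval $[kT,(k+1)T)$. We always take $T\le1$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that may change from line to line. They may depend on the plant, on the matrix $K$ below, and on the stated compact sets and bounds. They never depend on time, on $T$, or on the tuning parameters $\mu$ and $M$.

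\section{Preliminaries and Problem Formulation}
\subsection{Feedback Linearization}
Consider a plant with $m$ inputs, $m$ outputs and relative degrees $\rho_1,\dots,\rho_m\ge1$, in the normal form \cite{isidori}
\begin{equation}\label{plant}
\begin{aligned}
\dot\eta&=f_0(\eta,\xi),\\
\dot\xi&=A\xi+B\big(\alpha(x)+\beta(x)u\big),\qquad y_j=\xi_{j,1}.
\end{aligned}
\end{equation}
Here $x=(\eta,\xi)$, and $(A,B)$ consists of $m$ chains of integrators. Thus $\xi_{j,i}=y_j^{(i-1)}$ for $1\le i\le\rho_j$, and $y_j^{(\rho_j)}=(\alpha+\beta u)_j$. Fix any $K$ for which $A_K=A+BK$ is Hurwitz. The ideal linearizing law is $\psi(x)=\beta(x)^{-1}(K\xi-\alpha(x))$, and
\begin{equation}\label{xi}
\dot\xi=A_K\xi+B\beta(x)\big(u-\psi(x)\big).
\end{equation}
The \emph{ideal closed loop} is $\dot x=F(x):=\col\{f_0(x),A_K\xi\}$. The zero-dynamics is $\dot\eta=f_0(\eta,0)$, and the \emph{output-zeroing input} is
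\[
u^*(\eta)=\psi(\eta,0)=-\beta(\eta,0)^{-1}\alpha(\eta,0).
\]

\subsection{Bernoulli Polynomials}
Define $p_0=1$ and, for $q\ge1$, define $p_q$ by $p_q'=p_{q-1}$ and $\int_0^1p_q=0$. Then $q!\,p_q$ is the $q$th Bernoulli polynomial, $p_1(s)=s-\frac12$, and $p_q(0)=p_q(1)$ for $q\ge2$. Put $d_{j,i}=\rho_j+2-i$, which is at least $2$, and
\begin{align*}
b_{j,1}(s)&=p_{\rho_j+1}(\{s\})-\tfrac12\Big(\max_{[0,1]}p_{\rho_j+1}+\min_{[0,1]}p_{\rho_j+1}\Big),\\
b_{j,i}(s)&=p_{d_{j,i}}(\{s\}),\qquad 2\le i\le\rho_j .
\end{align*}
These functions are continuous and $1$-periodic. The constants in our results are
\[
c_{j,i}=\max_s|b_{j,i}(s)|.
\]
For $\rho_j=1,2,3$ one finds $c_{j,1}=\frac1{16},\frac{\sqrt3}{216},\frac1{768}$.

\subsection{Problem Formulation and Assumptions}
The controller knows $\rho_1,\dots,\rho_m$ and $T$. It computes the held value $u_k$ from the samples $y(0),\dots,y(kT)$. The initial state lies in a compact set $\mathcal D$. The aim is to minimize $\limsup_{t\to\infty}|\xi_{j,i}(t)|$, where $t$ runs over all times and not only the sampling instants. Each result says which of the following assumptions it uses.

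\begin{asum}\label{A1}
The unknown functions $f_0,\alpha,\beta$ are locally Lipschitz, and $\beta(x)$ is invertible for every $x$.
\end{asum}
\begin{asum}\label{A2}
There are $\delta,R_0>0$ with the following property. If $(\eta_0,\xi_0)\in\mathcal D$ and a continuous signal $\xi$ satisfies $\|\xi(t)-e^{A_Kt}\xi_0\|\le\delta$ on an interval $[0,t_1]$, then the solution of $\dot\eta=f_0(\eta,\xi(t))$, $\eta(0)=\eta_0$, exists and satisfies $\|\eta\|\le R_0$ on that interval.
\end{asum}
\begin{asum}\label{A3}
$\alpha$ and $\beta$ are differentiable, with locally Lipschitz derivatives.
\end{asum}
\begin{asum}\label{A4}
The zero-dynamics has an orbitally asymptotically stable periodic orbit $\Gamma$. Every solution of the ideal closed loop from $\mathcal D$ exists for $t\ge0$ and satisfies $\dist(\eta(t),\Gamma)\to0$.
\end{asum}

A\ref{A2} is our form of the a priori bound on $\eta$ postulated in \cite{source}. By Lemma~\ref{orbit} below, it follows from A\ref{A4}. We write $\mathcal B$ for the basin of $\Gamma$ in the zero-dynamics. We call $\Gamma$ exponentially stable if nearby solutions of the zero-dynamics satisfy $\dist(\eta(t),\Gamma)\le Ce^{-t/C}\dist(\eta(0),\Gamma)$. Under A\ref{A1} and A\ref{A3}, the functions
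\[
\sigma(x)=D\psi(x)F(x),\qquad \kappa(x)=-\beta(x)\sigma(x)
\]
are locally Lipschitz. The plant enters the optimal error only through the numbers
\begin{equation}\label{kstar}
\begin{aligned}
\kappa_j^*&=\max_{\eta\in\Gamma}|\kappa_j(\eta,0)|\\
&=\max_{\eta\in\Gamma}\big|\big(\beta(\eta,0)Du^*(\eta)f_0(\eta,0)\big)_j\big|,
\end{aligned}
\end{equation}
which do not depend on $K$. We will need some standard robustness properties of $\Gamma$.

\begin{lemma}\label{orbit}
Let A\ref{A1} hold, let $\Gamma$ be an orbitally asymptotically stable periodic orbit, and let $\Omega\subset\mathcal B$ be compact.

(a) For every $\varepsilon>0$ there is $\delta'>0$ such that all solutions of $\dot\eta=f_0(\eta,\xi(t))$ with $\eta(t_0)\in\Omega$ and $\sup_{t\ge t_0}\|\xi(t)\|\le\delta'$ are uniformly bounded for $t\ge t_0$. They eventually stay within $\varepsilon$ of $\Gamma$, and they pass within $\varepsilon$ of each point of $\Gamma$ at arbitrarily large times.

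(b) If $\Gamma$ is exponentially stable and $\delta'$ is small enough, these solutions satisfy $\limsup\dist(\eta,\Gamma)\le C\limsup\|\xi\|$.

(c) A\ref{A4} implies A\ref{A2}. Moreover, $\delta$ can be chosen so that, if the bound on $\xi$ in A\ref{A2} holds for all $t\ge0$, then $\eta$ eventually stays in a fixed compact set $\Omega_0\subset\mathcal B$.
\end{lemma}
\begin{proof}
Choose $\varepsilon_0>0$ with $\Omega_0=\{\eta:\dist(\eta,\Gamma)\le\varepsilon_0\}\subset\mathcal B$. We may assume $\Omega\supset\Omega_0$ and $\varepsilon\le\varepsilon_0$.

(a) Attraction is uniform on compact subsets of $\mathcal B$. So, for large $\tau$, every solution of the zero-dynamics from $\Omega$ is within $\varepsilon/2$ of $\Gamma$ on $[\tau,2\tau]$. For large $\tau$ it also passes within $\varepsilon/2$ of each point of $\Gamma$ during $[\tau,2\tau]$, by continuous dependence over one period. By Gronwall's inequality, for small $\delta'$ the forced and unforced solutions differ by at most $\varepsilon/2$ on $[t_0,t_0+2\tau]$. In particular $\eta(t_0+\tau)\in\Omega$, and the argument can be repeated.

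(b) Choose $\tau'$ such that the unforced flow over time $\tau'$ halves the distance to $\Gamma$ near $\Gamma$. By (a) and Gronwall's inequality, for large $t$,
\[
\dist(\eta(t+\tau'),\Gamma)\le\tfrac12\dist(\eta(t),\Gamma)+C\sup_{[t,t+\tau']}\|\xi\|.
\]
Now take upper limits.

(c) Take $\delta'$ from (a) for $\Omega_0$ and $\varepsilon_0$. Given a point of $\mathcal D$, choose $t_0$ so large that its ideal solution has $\eta(t_0)$ in the interior of $\Omega_0$, and that $\|e^{A_Kt}\xi_0\|\le\delta'/2$ for $t\ge t_0$ throughout $\mathcal D$. By continuous dependence, there are a neighborhood of the point and a $\delta\le\delta'/2$ for which the solutions in A\ref{A2} are uniformly bounded on $[0,t_0]$ and have $\eta(t_0)\in\Omega_0$. Part (a) applies from $t_0$ on. A finite cover of $\mathcal D$ completes the proof.
\end{proof}

\section{Sampled-Data Model of the Controllable Subsystem}\label{model}
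Let $r$ be a solution of $\dot r=A_Kr$. In the fast time $s=t/T$, define the scaled errors
\[
z_{j,i}(s)=\frac{(\xi_{j,i}-r_{j,i})(Ts)}{T^{d_{j,i}}},\qquad w(s)=\frac{(u-\psi(x))(Ts)}{T}.
\]
With a prime denoting $d/ds$, equation \eqref{xi} becomes
\begin{equation}\label{z}
z'=Az+B\big(\beta(x)w+K_Tz\big),
\end{equation}
where $K_T=T^{-1}K\operatorname{diag}(T^{d_{j,i}})$ satisfies $\|K_T\|\le T\|K\|$. Under A\ref{A3} we also have
\begin{equation}\label{dpsi}
\tfrac{d}{dt}\psi(x)=\sigma(x)+T\,D_\xi\psi(x)B\beta(x)w .
\end{equation}
We parametrize the held input by its scaled second difference $h_k$:
\begin{equation}\label{input}
u_k=u_{k-1}+Tv_k,\qquad v_k=v_{k-1}+h_k .
\end{equation}
Put $v(s)=v_{\lfloor s\rfloor}$ and $S(s)=\|z(s)\|+\|w(s)\|+\|v(s)\|$. Set
\[
\ell=2+\max_j\rho_j,\qquad N=(m+2)\ell .
\]

We now freeze the plant at a sampling instant $k_0$. This construction is used only in the analysis. Let $x_0=x(k_0T)$ and $\bar\beta=\beta(x_0)$. Take any vector $\bar\sigma\in\mathbb R^m$ as a nominal slope of $\psi(x(t))$, and put $\bar\kappa=-\bar\beta\bar\sigma$. The \emph{frozen model} receives the same input as the plant:
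\begin{align*}
\bar w(s)&=T^{-1}\big(u(Ts)-\psi(x_0)\big)-(s-k_0)\bar\sigma,\\
\bar z'&=A\bar z+B\bar\beta\bar w,\qquad \bar z(k_0)=z(k_0).
\end{align*}
Its deviation $\zeta$ from the Bernoulli profile has $\rho_j+2$ coordinates in channel $j$:
\begin{align*}
\zeta_{j,i}&=\bar z_{j,i}-\bar\kappa_jb_{j,i}(s),\qquad 1\le i\le\rho_j,\\
\zeta_{j,\rho_j+1}&=\big(\bar\beta(\bar w+p_1(\{s\})\bar\sigma)\big)_j,\\
\zeta_{j,\rho_j+2}&=\big(\bar\beta(v-\bar\sigma)\big)_j .
\end{align*}
Between integers, $\zeta_{j,i}'=\zeta_{j,i+1}$ for $i\le\rho_j$, and the last two coordinates are constant. At an integer $k$, the last coordinate jumps by $(\bar\beta h_k)_j$. Since $\bar w$ jumps by $v_k$ and $p_1(\{s\})$ by $-1$, coordinate $\rho_j+1$ jumps by the new value of the last coordinate. Hence $\zeta_k:=\zeta(k^-)$ satisfies
\begin{equation}\label{lti}
\zeta_{k+1}=\Phi(\zeta_k+G\bar\beta h_k).
\end{equation}
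Here $G^\top$ selects the last coordinate of each channel. The matrix $\Phi$ is block diagonal, and the nonzero entries of its $j$th block are
\begin{align*}
(\Phi_j)_{i,q}&=1/(q-i)!,&&1\le i\le q\le\rho_j+1,\\
(\Phi_j)_{i,\rho_j+2}&=1/(\rho_j+1-i)!,&&1\le i\le\rho_j+1,
\end{align*}
and $(\Phi_j)_{\rho_j+2,\rho_j+2}=1$.

Let $H$ select the first coordinate of each channel. Put $E=H^\top\operatorname{diag}(b_{j,1}(0))$ and $\chi_k=\zeta_k+E\bar\kappa$. As $\Phi E=E$, the sequence $\chi_k$ also obeys \eqref{lti}, and
\begin{equation}\label{out}
H\chi_k=\col_j\{\bar z_{j,1}(k)\},\qquad G^\top\chi_k=\bar\beta v_{k-1}+\bar\kappa .
\end{equation}
The matrices $\Phi,G,H,E$ depend only on the relative degrees.

The deviation of the true plant from the same profile is
\begin{align*}
\Delta(s)={}&\big\|\col_{j,i}\{z_{j,i}-\bar\kappa_jb_{j,i}(s)\}\big\|\\
&+\|w+p_1(\{s\})\bar\sigma\|+\|v-\bar\sigma\| .
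\end{align*}
For $\bar\sigma=0$ we have $\Delta=S$. Write $\Delta_0=\Delta(k_0^-)$ and $Q=\Delta_0+\|\bar\sigma\|$. For $x_0$ in a compact set, $\Delta_0$ and $\|\zeta_{k_0}\|$ bound each other up to constant factors. So do $Q$ and $S(k_0^-)+\|\bar\sigma\|$. The error made by freezing the slope is
\[
\omega(k)=\sup_{k_0\le s\le k}\Big\|\frac{\psi(x(Ts))-\psi(x_0)}{T}-(s-k_0)\bar\sigma\Big\| .
\]

\begin{lemma}\label{compare}
Let A\ref{A1} hold, let $\mathcal X$ be compact and let $\Lambda\ge1$. Suppose that
\begin{equation}\label{start}
x_0\in\mathcal X,\qquad TS(k_0^-)\le\Lambda,\qquad\|\bar\sigma\|\le\Lambda .
\end{equation}
Let $k_0<k_*\le k_0+N$, and let $\|h_k\|\le\bar h\le\Lambda/T$ for $k_0\le k<k_*$. If $T$ is below a threshold depending on $\mathcal X$ and $\Lambda$, then the solution exists up to time $k_*T$, and for $k_0\le s<k_*$,
\begin{gather}
\|u\|\le C,\qquad\|x-x_0\|\le CT,\qquad\omega(k_*)\le C,\label{crude}\\
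\|z-\bar z\|+\|w-\bar w\|\le C\big(\omega(k_*)+TQ+T\bar h\big).\label{close}
\end{gather}
\end{lemma}
\begin{proof}
Both $u_{k_0-1}=\psi(x_0)+Tw(k_0^-)$ and $Tv_{k_0-1}$ are bounded, so \eqref{input} gives $\|u\|\le C$. Therefore $\|\dot x\|\le C$ while $x$ is within distance one of $\mathcal X$. For small $T$ this gives existence and \eqref{crude}, since $\psi$ is locally Lipschitz. By definition $\|w-\bar w\|\le\omega(k_*)$, and by linearity $\|\bar z\|+\|\bar w\|\le C(Q+\bar h)$. Finally,
\begin{align*}
(z-\bar z)'={}&(A+BK_T)(z-\bar z)+B\beta(x)(w-\bar w)\\
&+B\big((\beta(x)-\bar\beta)\bar w+K_T\bar z\big),
\end{align*}
with $\|\beta(x)-\bar\beta\|\le CT$. Gronwall's inequality on an interval of length at most $N$ gives \eqref{close}.
\end{proof}

\section{Nominal Linearizing Controller}\label{nominal}
Each $\Phi_j-I$ is strictly upper triangular, with ones on its first superdiagonal. Hence $\Phi$ is invertible, $(\Phi,G)$ is controllable in $\ell$ steps, and $(H,\Phi)$ is observable in $\ell$ steps. We can therefore fix matrices $W_0,\dots,W_{\ell-1}$ such that
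\begin{equation}\label{deadbeat}
\Phi^\ell+\sum_{i=0}^{\ell-1}\Phi^{\ell-i}GW_i=0 .
\end{equation}
If $\bar\beta$, $\bar\kappa$ and $\chi_k$ were known, the corrections
\[
h_{k+i}=\bar\beta^{-1}W_i(\chi_k-E\bar\kappa),\qquad0\le i<\ell,
\]
would give $\zeta_{k+\ell}=0$. The frozen model would then lie exactly on the Bernoulli profile. The next section replaces the three unknown quantities by estimates.

\section{Data-Driven Estimator Design}\label{est}
By observability, there is a fixed matrix $L$ such that
\begin{equation}\label{obs}
\chi_k=L\col\{H\chi_{k-\ell+1},\dots,H\chi_k\}
\end{equation}
whenever $h_{k-\ell+1}=\dots=h_{k-1}=0$. The controller has a relative probing amplitude $\mu\in(0,1]$ and a cap $M\ge1$. We write
\[
\theta=TM/\mu
\]
and note that $T\le\theta$. The \emph{standard tuning}, for $T\le1/3$, is
\begin{equation}\label{tuning}
\mu=\sqrt T,\qquad M=\log(1/T).
\end{equation}
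It uses no information about the plant, and it gives $M\to\infty$ and $\theta=\sqrt T\log(1/T)\to0$ as $T\to0$.

\textbf{Initialization:} Set $u_k=v_k=0$ for $k<\ell$. At time $\ell T$, interpolate the last $\rho_j$ samples of $y_j$ by a polynomial of degree less than $\rho_j$. Let $r_{j,i}(\ell T)$ be its derivative of order $i-1$ at $\ell T$, and continue with $\dot r=A_Kr$. From then on, $Y(k)=\col_j\{z_{j,1}(k)\}$ is known to the controller.

The input is then generated by \eqref{input} in \emph{rounds} of $N$ samples. Round $n\ge0$ starts at $k_0=\ell+nN$. Put $k_q=k_0+q\ell$ and $v^0=v_{k_0-1}$. At the instants $k_1,\dots,k_{m+1}$, compute
\[
\hat\chi^q=L\col\{Y(k_q-\ell+1),\dots,Y(k_q)\}.
\]
Every $h_k$ that is not specified below is zero.

\textbf{Probing:} At $k_1$, set $\hat S=\|\hat\chi^1\|+\|v^0\|$ and $a=\mu\hat S$. Apply $h_{k_q}=a\mathbf e_q$ for $q=1,\dots,m$.

\textbf{Correction:} At $k_{m+1}$, if $a>0$, define $\hat\beta$ and $\hat\kappa$ by
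\[
\hat\beta\mathbf e_q=\frac{G^\top(\hat\chi^{q+1}-\hat\chi^q)}{a},\qquad\hat\kappa=G^\top\hat\chi^1-\hat\beta v^0 .
\]
If $\hat\beta$ is invertible, form the candidates
\begin{equation}\label{law}
h_{k_{m+1}+i}=\hat\beta^{-1}W_i(\hat\chi^{m+1}-E\hat\kappa),\quad0\le i<\ell .
\end{equation}
Apply them if they all have norm at most $M\hat S$. In every other case, apply no correction in this round.

\begin{prop}\label{round}
Let A\ref{A1} hold, let $\mathcal X$ be compact and let $\Lambda\ge1$. There are $M_0\ge1$ and $\theta_0\in(0,1]$ such that the following holds for $M\ge M_0$ and $\theta\le\theta_0$. If \eqref{start} holds at the start of a round, then the solution exists throughout the round, and \eqref{crude} holds with $k_*=k_0+N$. Moreover, with $\nu=TQ+\omega(k_*)$,
\begin{align}
\Delta(k_*^-)&\le C\frac M\mu\nu,\label{end}\\
\sup_{k_0\le s<k_*}\Delta(s)&\le C\Big(\Delta_0+\mu\|\bar\sigma\|+\frac M\mu\nu\Big).\label{during}
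\end{align}
\end{prop}
\begin{proof}
We apply Lemma~\ref{compare} three times, each time with $\Lambda$ replaced by a constant that is already determined.

\textbf{Estimation errors:} We have $\chi_{k_1}=\Phi^\ell\chi_{k_0}$, and $\bar\kappa=G^\top\chi_{k_0}-\bar\beta v^0$ by \eqref{out}. Hence $\|\chi_{k_1}\|+\|v^0\|$ and $Q$ bound each other up to constant factors. Lemma~\ref{compare} up to $k_1$ with $\bar h=0$, together with \eqref{out} and \eqref{obs}, gives
\[
\|\hat\chi^1-\chi_{k_1}\|\le C(\omega(k_1)+TQ).
\]
Thus $\hat S\le C(Q+\omega(k_1))\le C/T$. We may therefore apply Lemma~\ref{compare} up to $k_{m+1}$ with $\bar h=a\le\hat S$. Put $\nu_1=TQ+\omega(k_{m+1})$. Then $\nu_1\le C$, and
\begin{gather}
\|\hat\chi^q-\chi_{k_q}\|\le C\nu_1,\qquad1\le q\le m+1,\label{chierr}\\
\hat S\le C(Q+\nu_1),\qquad Q\le C(\hat S+\nu_1).\label{size}
\end{gather}
By \eqref{out}, $G^\top(\chi_{k_{q+1}}-\chi_{k_q})=a\bar\beta\mathbf e_q$ for $1\le q\le m$. Also $\|v^0\|\le\hat S=a/\mu$. So, if $a>0$,
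\begin{equation}\label{betaerr}
\|\hat\beta-\bar\beta\|\le C_1\nu_1/a,\qquad\|\hat\kappa-\bar\kappa\|\le C\nu_1/\mu
\end{equation}
for a constant $C_1$. Let $C_2=\max\{1,2C_1\max_{\mathcal X}\|\beta^{-1}\|\}$.

\textbf{Case 1, $a>C_2\nu_1$:} By \eqref{betaerr}, $\hat\beta$ is invertible and $\|\hat\beta^{-1}\|\le2\|\bar\beta^{-1}\|$. Further, $\nu_1\le\nu_1/\mu\le\hat S$, so \eqref{size} gives $Q\le C\hat S$. By \eqref{lti}, $\|\zeta_{k_{m+1}}\|\le C(\Delta_0+a)$. By \eqref{chierr} and \eqref{betaerr},
\[
\|\hat\chi^{m+1}-E\hat\kappa-\zeta_{k_{m+1}}\|\le C\nu_1/\mu .
\]
Each candidate $h$ in \eqref{law} therefore satisfies
\[
\|h\|\le C(\Delta_0+a+\nu_1/\mu)\le C_3\hat S,
\]
where $C_3$ does not depend on $M$. With $M_0=\max\{1,C_3\}$, the candidates are applied. Since $\|(\bar\beta-\hat\beta)h\|\le C_1C_3\nu_1/\mu$, we obtain
\[
\bar\beta h_{k_{m+1}+i}=W_i\zeta_{k_{m+1}}+O(\nu_1/\mu).
\]
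Now \eqref{lti} and \eqref{deadbeat} give $\|\zeta_{k_*}\|\le C\nu_1/\mu$.

\textbf{Case 2, $a\le C_2\nu_1$:} Here $\hat S\le C\nu_1/\mu$, and \eqref{size} gives $Q\le C\nu_1/\mu$. Whether or not a correction is applied, every $h_k$ of the round has norm at most $M\hat S\le CM\nu_1/\mu$. So \eqref{lti} gives $\|\zeta_{k_*}\|\le CM\nu_1/\mu$.

\textbf{Return to the plant:} Let $\bar h$ be the largest $\|h_k\|$ of the round. Since $a\le C\mu(Q+\nu_1)$, both cases give
\[
\bar h\le C\big(\Delta_0+\mu\|\bar\sigma\|+M\nu_1/\mu\big).
\]
Hence $T\bar h\le C(TQ+\theta\nu_1)\le C\nu_1\le C$, and Lemma~\ref{compare} applies to the whole round. It gives \eqref{crude} and, as $\nu_1\le\nu$,
\[
\Delta(s)\le C(\|\zeta(s)\|+\nu).
\]
The bounds on $\zeta_{k_*}$ yield \eqref{end}. The bound $\|\zeta(s)\|\le C(\Delta_0+\bar h)$ yields \eqref{during}.
\end{proof}

\begin{rem}
The estimate $\hat\beta$ is not claimed to be accurate in every round. It can fail only in Case 2, where the signals are already of size $\nu/\mu$, and the cap then limits the damage. For this reason the probe needs no positive lower bound, and it can vanish when exact convergence is possible.
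\end{rem}

\section{Main Results}
The first theorem describes the closed loop. The second shows that its leading constants and its condition for convergence cannot be improved.

\begin{theorem}\label{upper}
Let A\ref{A1} and A\ref{A2} hold. There are positive constants $M_0,\theta_0,C$, depending only on the plant, $K$ and $\mathcal D$, such that the controller of Section~\ref{est} has the following properties whenever $M\ge M_0$, $\theta\le\theta_0$ and $x(0)\in\mathcal D$. In particular, they hold under the standard tuning for all sufficiently small $T$.

(i) The solution exists for all $t\ge0$, and
\begin{gather*}
\|x(t)\|+\|u(t)\|\le C,\qquad\|\xi(t)-e^{A_Kt}\xi(0)\|\le CT,\\
\limsup_{t\to\infty}|\xi_{j,i}(t)|\le C\frac M\mu T^{d_{j,i}} .
\end{gather*}

(ii) If A\ref{A3} holds, then for all sufficiently large $t$,
\begin{equation}\label{profile}
\Big|\frac{\xi_{j,i}(t)-r_{j,i}(t)}{T^{d_{j,i}}}-\kappa_j(x(t))\,b_{j,i}\Big(\frac tT\Big)\Big|\le C(\mu+\theta).
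\end{equation}
Under the standard tuning, this holds for all $t\ge(\ell+4N)T$.

(iii) If A\ref{A3} and A\ref{A4} hold, then under the standard tuning
\[
\limsup_{t\to\infty}|\xi_{j,i}(t)|\le\big(c_{j,i}\kappa_j^*+o(1)\big)T^{d_{j,i}}
\]
as $T\to0$, uniformly over $\mathcal D$.

(iv) Suppose that $u^*$ is constant on $\{\|\eta\|\le R_0\}$. Alternatively, suppose that A\ref{A4} holds, $\Gamma$ is exponentially stable, and $u^*$ is constant on $\Gamma$. In either case $\xi(t)\to0$.
\end{theorem}
\begin{proof}
\textbf{Initial data-collection period:} On $[0,\ell T)$ the input is zero. So, for small $T$, we have $x(t)-x(0)=O(T)$ and $y_j^{(\rho_j)}=O(1)$ there. The interpolated samples thus differ by $O(T^{\rho_j})$ from the Taylor polynomial of $y_j$ of degree $\rho_j-1$ at $\ell T$. It follows that
\[
(\xi_{j,i}-r_{j,i})(\ell T)=O(T^{\rho_j+1-i}).
\]
Hence $TS(\ell^-)\le\Lambda$ for some constant $\Lambda\ge1$. Since $A_K$ is Hurwitz, also $\|r(t)-e^{A_Kt}\xi(0)\|\le CT$ for $t\ge\ell T$. Let
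\[
\mathcal X=\Big\{x:\|\eta\|\le R_0,\ \|\xi\|\le\delta+\sup_{t\ge0,\,\mathcal D}\|e^{A_Kt}\xi_0\|\Big\}.
\]
If A\ref{A3} holds, enlarge $\Lambda$ so that $\|\sigma\|\le\Lambda$ on $\mathcal X$. Take $M_0$ and $\theta_0$ from Proposition~\ref{round}. We decrease $\theta_0$ finitely many times below.

\textbf{Boundedness:} Let $S_n$ be the value of $S(k_0^-)$ in round $n$. We claim that $TS_n\le\Lambda$, and that $\|\xi(t)-e^{A_Kt}\xi(0)\|\le\delta$ up to the start of round $n$. This is true for $n=0$. If it is true for $n$, then $x_0\in\mathcal X$ by A\ref{A2}. Apply Proposition~\ref{round} with $\bar\sigma=0$. Then $\nu\le TS_n+C$, and so
\begin{equation}\label{rec}
S_{n+1}\le C\theta S_n+C\frac M\mu,\quad\sup_{\text{round }n}S\le C\Big(S_n+\frac M\mu\Big).
\end{equation}
For small $\theta_0$ we get $TS_{n+1}\le C\theta(\Lambda+1)\le\Lambda$. During the round, $\|\xi-r\|\le T^2S\le CT$, and hence $\|\xi(t)-e^{A_Kt}\xi(0)\|\le CT\le\delta$. The constants do not depend on $n$, so the claim follows by induction. Together with \eqref{crude}, this proves the first two bounds in (i). Once $C\theta\le\frac12$, \eqref{rec} gives $\limsup S\le CM/\mu$. The third bound follows because $r(t)\to0$.

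\textbf{Steady-state profile:} Assume A\ref{A3}, and apply Proposition~\ref{round} with $\bar\sigma=\sigma(x_0)$, so that $\bar\kappa=\kappa(x_0)$. Let $\Delta_{\max}$ be the left side of \eqref{during}, which is finite. By \eqref{dpsi} and \eqref{crude},
\[
\omega(k_*)\le CT\Big(1+\sup_{k_0\le s<k_*}\|w\|\Big)\le CT(1+\Delta_{\max}).
\]
Thus $M\nu/\mu\le C\theta(1+\Delta_0+\Delta_{\max})$. For small $\theta_0$, the term with $\Delta_{\max}$ can be absorbed in the left side of \eqref{during}. Using \eqref{end} as well, we obtain
\begin{equation}\label{fine}
\Delta_{\max}\le C(\Delta_0+\mu+\theta),\quad\Delta(k_*^-)\le C\theta(1+\Delta_0).
\end{equation}
From one round to the next, $\bar\sigma$ and $\bar\kappa$ change by $O(T)$. So the value $\Delta_0^{(n)}$ of $\Delta_0$ in round $n$ satisfies $\Delta_0^{(n+1)}\le C\theta(1+\Delta_0^{(n)})$. Since $\Delta_0^{(0)}\le C/T$, for small $\theta_0$ this gives
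\[
\Delta_0^{(n)}\le C\theta+(C\theta)^n\,C/T .
\]
The right side is $O(\theta)$ for all large $n$. Under the standard tuning it is $O(\theta)$ for $n\ge4$, because $\theta^3/T$ is bounded. Within a round, $\kappa(x)-\bar\kappa=O(T)$. The first inequality in \eqref{fine} now proves (ii).

Assume A\ref{A4} as well. By (i) and Lemma~\ref{orbit}(c), eventually $\eta\in\Omega_0$ and $\|\xi\|\le CT$. By Lemma~\ref{orbit}(a), $\limsup_t\dist(\eta,\Gamma)$ tends to zero as $T\to0$, uniformly over $\mathcal D$. Hence $\limsup_t|\kappa_j(x(t))|\le\kappa_j^*+o(1)$, and (iii) follows from \eqref{profile} and $r(t)\to0$.

\textbf{Exact convergence:} Let $\bar u$ be the constant value of $u^*$. Let $Z=\limsup_{s\to\infty}S(s)$, which is finite. In both cases of (iv),
\[
\limsup_{t\to\infty}\|\psi(x)-\bar u\|\le C\limsup_{t\to\infty}\|\xi\|\le CT^2Z .
\]
The first inequality uses the Lipschitz continuity of $\psi$ on compact sets and, in the second case, Lemma~\ref{orbit}(b),(c). Apply Proposition~\ref{round} with $\bar\sigma=0$. Along the rounds, $\limsup\omega(k_*)\le CTZ$, and hence $\limsup\nu\le CTZ$. Then \eqref{end} gives $\limsup S_n\le C\theta Z$, and \eqref{during} gives $Z\le C\theta Z$. For small $\theta_0$ this forces $Z=0$, so $\xi(t)\to0$.
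\end{proof}

In the next theorem the held input and the initial state are arbitrary. The input need not be causal, and it may be computed from the exact model.

\begin{theorem}\label{lower}
Let A\ref{A1} hold, let $\Gamma$ be an orbitally asymptotically stable periodic orbit of the zero-dynamics, and let $\Omega\subset\mathcal B$ be compact.

(i) Let A\ref{A3} hold. For all $R,\varepsilon>0$ there is $T_1>0$ such that, for $T\le T_1$, every solution under a held input that satisfies
\begin{equation}\label{class}
\begin{gathered}
\eta(t)\in\Omega,\qquad\|\xi(t)\|\le R,\qquad\|u(t)\|\le R,\\
|y_j(t)|\le RT^{\rho_j+1}\quad(1\le j\le m)
\end{gathered}
\end{equation}
for all large $t$ also satisfies, for all $j$ and $i$,
\[
\limsup_{t\to\infty}|\xi_{j,i}(t)|\ge(c_{j,i}\kappa_j^*-\varepsilon)T^{d_{j,i}} .
\]

(ii) Suppose that, for some $T$, a held input produces a solution with $\xi(t)\to0$ and $\eta(t)\in\Omega$ for all large $t$. Then $u^*$ is constant on $\Gamma$.
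\end{theorem}
\begin{proof}
\textbf{Bounds on the derivatives:} For (i), consider only times after which \eqref{class} holds. On a hold interval, $y_j^{(\rho_j)}=(\alpha(x)+\beta(x)u_k)_j$ has a derivative bounded by $C$. So $y_j$ differs by $O(T^{\rho_j+1})$ from its Taylor polynomial of degree $\rho_j$ at the midpoint. By \eqref{class}, that polynomial is itself $O(T^{\rho_j+1})$ on the interval. Rescale to unit length and use the equivalence of norms on polynomials of degree at most $\rho_j$. This gives
\[
|y_j^{(q)}|\le CT^{\rho_j+1-q},\qquad0\le q\le\rho_j .
\]
Define $z$ and $w$ as in Section~\ref{model}, with $r=0$. Then $\|z\|\le C$ and $\|\xi\|\le CT^2$. Also $\|w\|\le C$, because $T\beta w=\alpha+\beta u-K\xi$.

Fix $j$, and write $\rho=\rho_j$ and $\varphi=z_{j,1}$. By \eqref{z}, $\varphi^{(i-1)}=z_{j,i}$ for $i\le\rho$, and $\varphi^{(\rho)}=(\beta(x)w+K_Tz)_j$. Between integers, \eqref{dpsi} gives $w'=-\sigma(x)+O(T)$, while the $s$-derivatives of $\beta(x)$ and $K_Tz$ are $O(T)$. Therefore, between integers,
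\[
\varphi^{(\rho+1)}=\kappa_j(x)+O(T).
\]

\textbf{Averaging over hold intervals:} Let $P=\lceil T^{-1/2}\rceil$, let $k_0$ be any large integer, and put $\kappa_0=\kappa_j(x(k_0T))$. For $0<s<1$, define
\begin{equation}\label{avg}
g(s)=\frac1P\sum_{k=k_0}^{k_0+P-1}\varphi(k+s)-\kappa_0\,p_{\rho+1}(s).
\end{equation}
The state moves by $O(PT)$ over these intervals, so $g^{(\rho+1)}=O(\sqrt T)$. For $1\le q\le\rho$, the function $\varphi^{(q-1)}$ is bounded and continuous across the integers, and $p_{\rho+1-q}$ has mean zero. Hence
\[
\int_0^1g^{(q)}=\frac{\varphi^{(q-1)}(k_0+P)-\varphi^{(q-1)}(k_0)}{P}=O(\sqrt T).
\]
We have $\sup|g^{(q)}|\le|\int_0^1g^{(q)}|+\sup|g^{(q+1)}|$. Downward induction gives $g^{(q)}=O(\sqrt T)$ for $1\le q\le\rho$. In particular, $g$ is constant up to $O(\sqrt T)$.

For $i\ge2$, the average of $z_{j,i}(k+s)$ over $k$ is therefore $\kappa_0b_{j,i}(s)+O(\sqrt T)$. For $i=1$, this average has oscillation $2c_{j,1}|\kappa_0|+O(\sqrt T)$ as a function of $s$. In both cases,
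\[
\sup_{s\ge k_0}|z_{j,i}(s)|\ge c_{j,i}|\kappa_0|-C\sqrt T .
\]
Now use Lemma~\ref{orbit}(a), together with $\|\xi\|\le CT^2$ and $\|\dot x\|\le C$. For small $T$, there are arbitrarily large $k_0$ at which $x(k_0T)$ is so close to a maximizer in \eqref{kstar} that $c_{j,i}|\kappa_0|\ge c_{j,i}\kappa_j^*-\varepsilon/2$. This proves (i).

\textbf{Necessity:} In (ii), Lemma~\ref{orbit}(a) gives $\dist(\eta,\Gamma)\to0$. The state is bounded and uniformly continuous, since $\dot\eta$ is bounded and $\xi$ converges. So there is $t_*\in(0,T]$ for which the matrices $\int_{kT}^{kT+t_*}\beta(x)\,dt$ have uniformly bounded inverses. Integrating $B^\top\dot\xi=\alpha+\beta u_k$ over these intervals shows that $u_k$ is bounded.

By a diagonal argument, choose integers $n_l\to\infty$ such that $\eta(n_lT)$ converges and $u_{n_l+k}\to\bar u_k$ for every $k\ge0$. Then $x(n_lT+\cdot)$ converges locally uniformly to $(\gamma,0)$, where $\gamma$ is a solution of the zero-dynamics on $\Gamma$. Passing to the limit in the integrated equation gives $\alpha(\gamma,0)+\beta(\gamma,0)\bar u_k=0$ on $(kT,(k+1)T)$. Thus $u^*(\gamma(t))$ is piecewise constant. It is also continuous, so it is constant, and $\gamma$ covers $\Gamma$.
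\end{proof}

\begin{cor}\label{sharp}
Let A\ref{A1}, A\ref{A3} and A\ref{A4} hold, and use the standard tuning. As $T\to0$, uniformly over $\mathcal D$ and for all $j$ and $i$,
\[
\limsup_{t\to\infty}|\xi_{j,i}(t)|=\big(c_{j,i}\kappa_j^*+o(1)\big)T^{\rho_j+2-i}.
\]
If $\Gamma$ is exponentially stable and $T$ is small enough, then $\xi(t)\to0$ if and only if $u^*$ is constant on $\Gamma$. This equivalence does not need A\ref{A3}.
\end{cor}
\begin{proof}
By Lemma~\ref{orbit}(c), Theorem~\ref{upper} applies and eventually $\eta\in\Omega_0$. By its parts (i) and (iii), the closed loop satisfies \eqref{class} with $\Omega=\Omega_0$ and an $R$ independent of $T$. Theorem~\ref{lower}(i) gives the matching lower bound. The equivalence follows from Theorem~\ref{upper}(iv) and Theorem~\ref{lower}(ii).
\end{proof}

\begin{rem}
For $m=1$, the lower bound on the output does not need the last condition in \eqref{class}. Indeed, we may enlarge $R$ beyond $c_{1,1}\kappa_1^*$, and a solution that violates that condition at arbitrarily large times then satisfies the bound trivially.
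\end{rem}

\section{Discussion}
\textbf{Role of the coupling:} If $\beta$ is constant and $\alpha$ depends only on $\xi$, then $u^*$ is constant, and Theorem~\ref{upper}(iv) recovers the convergence conclusion of \cite{source}. Corollary~\ref{sharp} shows that coupling does not by itself prevent convergence. For an exponentially stable orbit, only the variation of $\beta^{-1}\alpha$ along $\Gamma\times\{0\}$ does.

\textbf{Lipschitz plants:} Without A\ref{A3}, the standard tuning still gives the ultimate bound $O(T^{\rho_j+1/2}\log(1/T))$ for $y_j$. The choice $\mu=1$ with a fixed $M\ge M_0$ gives $O(T^{\rho_j+1})$, but it requires an upper bound on $M_0$. Our constants do not contradict the worst-case bounds of \cite{seeber,zapf}, whose disturbances change slope on the scale of $T$. The guarantees in \cite{zapf} are global and hold for every $T$. Ours are for compact sets of initial states and small $T$.

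\textbf{Zero sampled error is not optimal:} Let $\rho_j$ be odd. It is classical that $p_{\rho_j+1}-p_{\rho_j+1}(0)$ then has constant sign on $[0,1]$, so its largest modulus is $2c_{j,1}$. Suppose that a solution in Theorem~\ref{lower}(i) has $y_j(kT)\to0$. For large $k_0$, the function in \eqref{avg} is then $-\kappa_0p_{\rho_j+1}(0)+O(\sqrt T)$, and the lower bound on $y_j$ doubles. The offset $E\hat\kappa$ in \eqref{law} avoids this loss.

\textbf{Measurement noise:} Suppose that the samples of $y_j$ carry errors of at most $\epsilon T^{\rho_j+1}$, with $\epsilon\le1$. Measurements enter only through $r(\ell T)$, whose error bound is unchanged, and through the vectors $\hat\chi^q$, which change by $O(\epsilon)$. So the proof of Proposition~\ref{round} holds with $\epsilon$ added to $\nu_1$ and $\nu$. Theorem~\ref{upper}(i) is unchanged, and \eqref{profile} gains the term $CM\epsilon/\mu$. In particular, Theorem~\ref{upper}(iii) remains true for $\epsilon=O(T)$. We make no claim for a fixed noise level as $T\to0$.

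\section{Examples}
The following values are obtained from the theorems, not from simulation. The benchmark of \cite{source} is
\begin{align*}
\dot\eta_1&=\eta_2,\qquad\dot\eta_2=-\eta_1+0.5(1-\eta_1^2)\eta_2+y,\\
\ddot y&=-\sin y+2\dot y+c_0\eta_1^2+(2+0.3\sin y)u .
\end{align*}
Its zero-dynamics is a Van der Pol oscillator, whose limit cycle $\Gamma$ is exponentially stable. Let $\mathcal D$ be any compact set satisfying A\ref{A4}, and use the standard tuning.

\textbf{Case 1, $c_0=1$:} Here $u^*=-\eta_1^2/2$ and $\kappa(\eta,0)=2\eta_1\eta_2$. With $J=\max_\Gamma|\eta_1\eta_2|>0$, Corollary~\ref{sharp} gives, as $T\to0$,
\[
\limsup_{t\to\infty}|y|\sim\frac{\sqrt3}{108}JT^3,\qquad\limsup_{t\to\infty}|\dot y|\sim\frac16JT^2 .
\]

\textbf{Case 2, $c_0=0$:} Here $u^*=0$, so $y$ and $\dot y$ tend to zero for small $T$. The gain is not constant, so the theorem of \cite{source} covers neither case.

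\textbf{Case 3, a rotating gain:} Take two outputs with any relative degrees, the same oscillator driven by $y_1$, and any smooth $\alpha$. Let $\beta$ be the planar rotation by the angle $\pi\eta_1$. On $\Gamma$, the gain takes both values $I$ and $-I$. So there is no constant matrix $V$ for which $I-\beta V$ has all eigenvalues in the open unit disc along $\Gamma$, which is the condition for the multivariable extension suggested in \cite{fraile}. Corollary~\ref{sharp} applies without change.

\section{CONCLUSIONS}
For smooth square plants in normal form whose ideal closed loop converges to an asymptotically stable periodic orbit, we determined the least steady-state error of held inputs in the class \eqref{class}, to leading order in the sampling time. One output feedback, which knows only the relative degrees and the sampling time, attains it in all controllable states at once. To this order, and with noise-free samples, knowing the model brings no advantage. For exponentially stable orbits and small sampling times, the same feedback gives exact convergence precisely when the output-zeroing input is constant on the orbit. We have not determined the optimal constants when the measurement noise is comparable to the intersample error, or when the orbit contains impacts.

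\begin{thebibliography}{99}

\bibitem{formulas}
C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Automat. Control}, vol.~65, no.~3, pp. 909--924, 2020.

\bibitem{fliess}
M.~Fliess and C.~Join, ``Model-free control,'' \emph{Int. J. Control}, vol.~86, no.~12, 2013.

\bibitem{khalil}
L.~B. Freidovich and H.~K. Khalil, ``Performance recovery of feedback-linearization-based designs,'' \emph{IEEE Trans. Automat. Control}, vol.~53, no.~10, 2008.

\bibitem{fraile}
L.~Fraile, M.~Marchi, and P.~Tabuada, ``Data-driven stabilization of SISO feedback linearizable systems,'' arXiv:2003.14240, 2020.

\bibitem{dither}
W.~Wang, Y.~Tan, and Y.~Pu, ``Model-free output tracking of nonlinear systems via high-frequency dither,'' arXiv:2611.36968, 2026.

\bibitem{source}
K.~Shenoy, A.~Saradagi, R.~Pasumarthy, and V.~Chellaboina, ``Data-driven feedback linearization of nonlinear systems with periodic orbits in the zero-dynamics,'' arXiv preprint, Nov. 2022.

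\bibitem{levant}
A.~Levant, ``Homogeneity approach to high-order sliding mode design,'' \emph{Automatica}, vol.~41, no.~5, 2005.

\bibitem{seeber}
R.~Seeber and B.~Andritsch, ``Proper implicit discretization of the super-twisting controller -- without and with actuator saturation,'' arXiv:2406.16094, 2024.

\bibitem{zapf}
M.~Zapf, B.~Andritsch, L.~Fridman, and M.~Horn, ``Implicit discretization of PID-like sliding-mode control with third-order output accuracy,'' arXiv:2611.17863, 2026.

\bibitem{miller}
D.~E. Miller, ``A new approach to model reference adaptive control,'' \emph{IEEE Trans. Automat. Control}, vol.~48, no.~5, 2003.

\bibitem{ornik}
M.~Ornik, A.~Israel, and U.~Topcu, ``Control-oriented learning on the fly,'' arXiv:1709.04889, 2017.

\bibitem{sz}
I.~J. Schoenberg and Z.~Ziegler, ``On cardinal monosplines of least $L_\infty$-norm on the real axis,'' \emph{J. Analyse Math.}, vol.~23, 1970.

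\bibitem{isidori}
A.~Isidori, \emph{Nonlinear Control Systems}, 3rd~ed. Springer, 1995.

\end{thebibliography}

\end{document}
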